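\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}\newcommand{\mK}{\mathbf{K}}\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mP}{\mathbf{P}}\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}\newcommand{\mT}{\mathbf{T}}\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mSi}{\bm{\Sigma}}\newcommand{\mTh}{\bm{\Theta}}
\newcommand{\mLa}{\bm{\Lambda}}\newcommand{\mPh}{\bm{\Phi}}
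\newcommand{\va}{\mathbf{a}}\newcommand{\vc}{\mathbf{c}}\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\val}{\bm{\alpha}}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Certified Finite-Memory Posterior Cram\'er-Rao Bounds for Nonlinear Filtering with Well-Conditioned Moving-Average Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursion of Wang and Shen for the posterior Cram\'er-Rao bound (PCRB) under finitely correlated noise is an approximation, and its output can exceed the minimum mean-square error by an arbitrary factor. We give a finite-memory recursion of the same form that is a true lower bound and has a known relative error. It applies to smooth nonlinear systems in which the noises enter invertibly and form a regular, invertible moving average of order $l$, possibly non-Gaussian and nonlinear. Suppose that an associated banded matrix, the noise covariance in the Gaussian case, has condition number at most $\kappa$. With a memory of $(d+1)l+1$ states, the output is then at all times within the factor
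\[
\Gamma_d=\Big(\frac{1+\rho^{d+1}}{1-\rho^{d+1}}\Big)^2,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\]
of the exact PCRB. Stability and observability are not needed. For additive Gaussian noises a memory of $dl+1$ suffices, and $\Gamma_d$ is exactly optimal among lower bounds computed from the noise law and from the Jacobian statistics and information matrices of windows of that length. We also show that, if only finite correlation is assumed, the laws of finite windows do not determine the PCRB within any factor.
\end{abstract}

\noindent{\bf keywords:} Nonlinear filtering; moving-average noises; posterior Cram\'er-Rao bounds; finite-memory recursion; Chebyshev polynomials

\section{Introduction}\label{sec:intro}
In tracking and navigation, fast sampling, prefiltering and disturbances shared by the platform and the sensor make the noises correlated over several time steps \cite{BLK}. The optimal filter of a nonlinear system is rarely available, so designs are judged against lower bounds on the mean-square error. Such a bound should be computable with a memory that does not grow with time. It must also really be a lower bound, since otherwise a feasible specification may be rejected.

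The standard choice is the posterior Cram\'er-Rao bound (PCRB) of Van Trees \cite{VT}. It was applied to filtering in \cite{BZ}, and Tichavsk\'y, Muravchik and Nehorai \cite{TMN} gave its general recursion for white noises. Exact recursions are also known for mutually dependent process and measurement noises \cite{FSG}, for measurements of two adjacent states \cite{LDH21}, and for autoregressive noises \cite{WSZ,LDH22}. They rest on a Markov property of finite order, which makes the information matrix of the trajectory banded. One can also adjoin a hidden noise process to the state as a nuisance, as is done in \cite{RKC}. This gives a valid bound, but it is the PCRB of a larger problem.

A finitely correlated noise, such as a moving average, is in general not Markov of any order, and the information matrix is then full. Wang and Shen \cite[Proposition 3.1]{WS} treated auto-correlation and cross-correlation together by truncating the conditional densities. Their recursion is stated as an approximation, and neither the size nor the sign of its error is controlled. In Section \ref{sec:ex} we show that its output can exceed the minimum mean-square error (MMSE) by any factor. We know of no earlier finite-memory recursion with a proven relative error when moving-average noise enters a nonlinear equation.

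This paper supplies such a recursion and determines the best possible error.
\begin{enumerate}
\item Theorem \ref{thm:main} gives a recursion whose output lies between $\Gamma_d^{-1}$ times the PCRB and the PCRB at all times. The factor $\Gamma_d$ tends to $1$ geometrically in the memory and does not depend on the dynamics, the measurement functions or the dimensions. We assume that the noises enter smoothly and invertibly, that they come from a regular causal model of order $l$, and that a banded matrix attached to this model has bounded condition number. The noises need not be additive, Gaussian or stationary.
\item Theorem \ref{thm:opt} shows that, for additive Gaussian noises, no valid lower bound computed from the same local data guarantees a factor smaller than $\Gamma_d$. The competing rules include that of \cite{WS} and its versions with longer windows.
\item Proposition \ref{prop:no} shows that some structural assumption on the noise is necessary. Under finite correlation alone, two systems with identical laws on all windows of a given length can have PCRBs in an arbitrarily large ratio.
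\end{enumerate}

Several of the tools are known. Approximating the inverse of a banded matrix by a polynomial is the method of Demko, Moss and Smith \cite{DMS}, and the block elimination is that of \cite{TMN,WS}. One-sided iterative approximations of Cram\'er-Rao bounds appear in \cite{HF}. Replacing a noise model by a simpler one that dominates it is used for upper bounds on Kalman filter errors in \cite{LGJ}. Our contributions are a representation of the information matrix to which these ideas apply in the nonlinear non-Gaussian case, the resulting recursion, and its exact optimality.

Section \ref{sec:pre} describes the model and Section \ref{sec:main} states the results. Section \ref{sec:ex} contains two examples and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Problem Formulation}
We study the system
\begin{equation}\label{eq:sys}
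\vx_{t+1}=f_t(\vx_t,\vw_t),\qquad \vz_t=h_t(\vx_t,\vv_t),\qquad t\ge0,
\end{equation}
with $\vx_t,\vw_t\in\mathbb R^r$ and $\vz_t,\vv_t\in\mathbb R^n$. The noises are stacked into the column vectors
\[
\vu_0=(\vx_0,\vv_0),\qquad \vu_t=(\vw_{t-1},\vv_t)\quad(t\ge1).
\]
Let $\cF_t$ be the $\sigma$-field generated by $\vu_0,\dots,\vu_t$, with $\cF_{-1}$ trivial. We assume the following.
\begin{itemize}
\item[(A1)] The maps $f_t(\vx,\cdot)$ and $h_t(\vx,\cdot)$ are diffeomorphisms, and their inverses are $C^2$ jointly in both arguments. Thus $\vu_t=N_t(\vx_{t-1},\vx_t,\vz_t)$ for a $C^2$ map $N_t$.
\item[(A2)] Given $\cF_{t-1}$, the vector $\vu_t$ has a density $\pi_t(\cdot\,|\,\vc_t)$, where $\vc_t\in\mathbb R^q$ satisfies
\begin{equation}\label{eq:c}
\vc_t=g_t(\vu_{t-1},\dots,\vu_{t-l},\vc_{t-1},\dots,\vc_{t-l}).
\end{equation}
The functions $\pi_t>0$ and $g_t$ are $C^1$ in all their arguments.
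\end{itemize}
Throughout, terms with a negative time index are omitted. Models of type (A2) are called observation-driven \cite{Cox}. They include the following noises, where the $\eps_t$ are independent and have positive $C^1$ densities.
\begin{enumerate}
\item \emph{Linear moving averages}
\begin{equation}\label{eq:ma}
\vu_t=\eps_t+\sum_{j=1}^l\mPh_{t,j}\eps_{t-j},\qquad\text{with }\ \vc_t=\sum_{j=1}^l\mPh_{t,j}(\vu_{t-j}-\vc_{t-j}).
\end{equation}
\item \emph{All nondegenerate Gaussian finitely correlated noises.} If $\mathrm{Cov}(\vu_s,\vu_t)=0$ for $|s-t|>l$, the block Cholesky factor of the covariance has bandwidth $l$, which gives (\ref{eq:ma}). When $\vx_0$ is independent of the noises, the four lags of \cite{WS} are covered by $l=\max\{l_1,l_2,l_3-1,l_4\}$.
\item \emph{Nonlinear moving averages} $\vu_t=\phi_t(\eps_t,\vc_t)$, $\vc_t=\psi_t(\eps_{t-1},\dots,\eps_{t-l})$, where $\phi_t,\psi_t$ are smooth and $\phi_t(\cdot,\vc)$ is a diffeomorphism. Here $\eps_{t-j}$ is a smooth function of $(\vu_{t-j},\vc_{t-j})$.
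\end{enumerate}
Autoregressive and ARMA noises also have the form (A2).

\subsection{Posterior Cram\'er-Rao Bounds}
Let $\mX_k=(\vx_0,\dots,\vx_k)$ and $\mZ_k=(\vz_0,\dots,\vz_k)$. Their joint density $p_k$ satisfies
\[
\ln p_k=\sum_{t=0}^k\ell_t(\vx_{t-1},\vx_t,\vz_t,\vc_t),\qquad
\ell_t=\ln\pi_t(N_t\,|\,\vc_t)+\ln\Big|\det\frac{\partial N_t}{\partial(\vx_t,\vz_t)}\Big| .
\]
Through (\ref{eq:c}), $\vc_t$ is a function of the entire past $(\mX_{t-1},\mZ_{t-1})$. We therefore distinguish three derivatives of $\ell_t$:
\begin{itemize}
\item the row vector $\val_t=\partial\ell_t/\partial\mX_k$, with $\vc_t$ held fixed;
\item the column vector $\vs_t=\nabla_{\vc_t}\ell_t$;
\item the total derivative $\dot\ell_t=\val_t+\vs_t^T\,\partial\vc_t/\partial\mX_k$.
\end{itemize}
We impose the usual regularity conditions on these scores.
\begin{itemize}
\item[(A3)] The vectors $\val_t$ and $\dot\ell_t$ are square integrable, $\Ex[\val_t|\cF_{t-1}]=0$ and $\Ex[\vs_t|\cF_{t-1}]=0$. The matrix $\cI_t=\Ex[\vs_t\vs_t^T|\cF_{t-1}]$ is almost surely finite and positive definite.
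\end{itemize}

The information matrix of the trajectory is
\[
\mJ(\mX_k)=\Ex\big[(\nabla_{\mX_k}\ln p_k)(\nabla_{\mX_k}\ln p_k)^T\big].
\]
It is positive definite, because a positive density cannot be constant along a fixed direction. The PCRB $\mJ_k^{-1}$ is the last $r\times r$ diagonal block of $\mJ(\mX_k)^{-1}$. Every estimator $\hat\vx_k(\mZ_k)$ with finite mean-square error satisfies \cite{VT}
\begin{equation}\label{eq:vt}
\mP_k:=\Ex[(\hat\vx_k-\vx_k)(\hat\vx_k-\vx_k)^T]\ \ge\ \mJ_k^{-1},
\end{equation}
where matrix inequalities are in the positive semidefinite order. No further condition is needed here. Indeed, $(\hat\vx_k-\vx_k)p_k$ and its $\mX_k$-derivatives are integrable, so integration by parts gives $\Ex[(\hat\vx_k-\vx_k)(\nabla_{\mX_k}\ln p_k)^T]=(0,\dots,0,\mI)$, and the Cauchy-Schwarz inequality gives (\ref{eq:vt}).

\section{Main results}\label{sec:main}
Superscripts denote blocks: $\mA^t$ is block row $t$ of a matrix $\mA$, and $\mA^{s,t}$ is a single block. We write $\mA\oplus0$ for $\mA$ with one zero block row and column appended.

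Let $\mTh_k$, $\mU_k$ and $\mB_k$ be the block lower triangular matrices, indexed by the times $0,\dots,k$, given by
\begin{gather*}
\mTh^{t,t}=\mI,\qquad \mTh^{t,t-j}=-\frac{\partial g_t}{\partial\vc_{t-j}}\ \ (1\le j\le l),\qquad \mTh^{t,t-j}=0\ \ (j>l),\\
\mU^t=\sum_{j=1}^l\frac{\partial g_t}{\partial\vu_{t-j}}\frac{\partial N_{t-j}}{\partial\mX_k},\qquad
\mB^t=\cI_t^{-1}\Ex[\vs_t\val_t|\cF_{t-1}].
\end{gather*}
Put $\ve_t=\val_t-\vs_t^T\mB^t$ and
\begin{equation}\label{eq:def}
\mSi_k=\mTh_k\diag(\cI_0^{-1},\dots,\cI_k^{-1})\mTh_k^T,\qquad
\mG_k=\mTh_k\mB_k+\mU_k,\qquad
\mK_k=\sum_{t=0}^k\Ex[\ve_t^T\ve_t].
\end{equation}
These three matrices are banded. The matrix $\mSi_k$ depends only on the noise. It is deterministic for (\ref{eq:ma}), and if the $\eps_t$ are also Gaussian it is the covariance of $(\vu_0,\dots,\vu_k)$. Our only quantitative assumption bounds its condition number after a blockwise scaling.
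\begin{itemize}
\item[(A4)] There are a constant $\kappa\ge1$ and positive definite matrices $\Lambda_t$, deterministic or functions of $\vc_t$, such that almost surely
\[
\mLa_k\le\mSi_k\le\kappa\mLa_k\quad\text{for all }k,\qquad \mLa_k=\diag(\Lambda_0,\dots,\Lambda_k).
\]
\end{itemize}
For example, (A4) holds for stationary Gaussian noises whose joint spectral density is nonsingular at every frequency, with an independent nondegenerate Gaussian initial state.

Fix an integer $d\ge0$ and put
\[
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Gamma_d=\Big(\frac{1+\rho^{d+1}}{1-\rho^{d+1}}\Big)^2 .
\]
Let $T_{d+1}$ be the Chebyshev polynomial of the first kind and let $\tau(\lambda)=(\kappa+1-2\lambda)/(\kappa-1)$. Define a polynomial $Q_d$ of degree $d$ and a banded matrix $\mM_k$ by
\begin{equation}\label{eq:M}
Q_d(\lambda)=\frac{T_{d+1}(\tau(0))-T_{d+1}(\tau(\lambda))}{\lambda\,[T_{d+1}(\tau(0))-1]},\qquad
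\mM_k=Q_d(\mLa_k^{-1}\mSi_k)\mLa_k^{-1}.
\end{equation}
For instance, $Q_0=1$ and $Q_1(\lambda)=(\kappa+1-\lambda)/\kappa$. If $\kappa=1$ we set $Q_d=1$.

\begin{theorem}\label{thm:main}
Under (A1)--(A3),
\begin{equation}\label{eq:rep}
\mJ(\mX_k)=\Ex[\mG_k^T\mSi_k^{-1}\mG_k]+\mK_k .
\end{equation}
Assume also (A4), and let $b=(d+1)l+1$. Then the following hold.
\begin{enumerate}
\item The matrix
\begin{equation}\label{eq:D}
\Ex\big[\mG_{k+1}^T(\mM_{k+1}-\mM_k\oplus0)\mG_{k+1}\big]+\Ex[\ve_{k+1}^T\ve_{k+1}]
\end{equation}
vanishes outside its lower right corner $\mD_k$ of $\min\{k+2,b+1\}$ block rows and columns. This corner is the expectation of a function of $(\vx_t,\vz_t,\vc_t)$, $k+1-b\le t\le k+1$.
\item Partition $\mD_k$ into $\mD_k^{11},\mD_k^{12},\mD_k^{21},\mD_k^{22}$, where $\mD_k^{22}$ is the last diagonal block. Start from $\mE_0=\hat\mJ_0=\Ex[\mG_0^T\mM_0\mG_0]+\mK_0$ and set
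\begin{align}
\hat\mJ_{k+1}&=\mD_k^{22}-\mD_k^{21}(\mD_k^{11}+\mE_k)^{-1}\mD_k^{12},\label{eq:rec1}\\
\mE_{k+1}^{i,j}&=\mS_k^{i+1,j+1}-\mS_k^{i+1,1}(\mS_k^{1,1})^{-1}\mS_k^{1,j+1},\qquad 1\le i,j\le b,\label{eq:rec2}
\end{align}
where $\mS_k=\mE_k\oplus0+\mD_k$ and the blocks in (\ref{eq:rec2}) are numbered from $1$. While $k+2\le b$, replace (\ref{eq:rec2}) by $\mE_{k+1}=\mS_k$. Then all the inverses exist, and for every $k\ge0$
\begin{equation}\label{eq:main}
\Gamma_d^{-1}\mJ_k^{-1}\ \le\ \hat\mJ_k^{-1}\ \le\ \mJ_k^{-1}\ \le\ \mP_k .
\end{equation}
\end{enumerate}
\end{theorem}
The proof is in Section \ref{pf:main}.

\begin{remark}
For $0<\epsilon\le1$ we have $\Gamma_d\le1+\epsilon$ once $\rho^{d+1}\le\epsilon/6$. Since $\ln(1/\rho)\ge2/\sqrt\kappa$, it suffices to take $d+1\ge\frac12\sqrt\kappa\ln(6/\epsilon)$, whatever the horizon. As in \cite{TMN}, the expectations in (\ref{eq:D}) must usually be evaluated by simulating the model, which generates $\vc_t$ along with the trajectory. Inequality (\ref{eq:main}) refers to their exact values.
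\end{remark}

\begin{remark}
For white and autoregressive noises, $g_t$ does not depend on the earlier $\vc$'s. Then $\mTh_k=\mI$, and (A4) holds with $\Lambda_t=\cI_t^{-1}$ and $\kappa=1$. The recursion with $d=0$ thus returns the exact PCRB, as do those of \cite{TMN,WSZ,LDH22} in these cases.
\end{remark}

The formulas simplify for what we call the \emph{additive model}:
\begin{equation}\label{eq:add}
\vx_{t+1}=f_t(\vx_t)+\vw_t,\qquad \vz_t=h_t(\vx_t)+\vv_t .
\end{equation}
In this model $f_t$ and $h_t$ are $C^2$, and the Jacobians $\mF_t=f_t'(\vx_t)$ and $\mH_t=h_t'(\vx_t)$ are square integrable. The noise is (\ref{eq:ma}) with $\eps_t=(\eta_t,\mL_t\eta_t+\zeta_t)$, where $\mL_t$ is deterministic. All the $\eta_t\in\mathbb R^r$ and $\zeta_t\in\mathbb R^n$ are independent and have positive $C^1$ densities with finite Fisher information. Every nondegenerate Gaussian finitely correlated noise has this form. Let $\mR_k$ be the block bidiagonal matrix with
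\[
\mR^{t,t-1}=\begin{pmatrix}-\mF_{t-1}\\0\end{pmatrix},\qquad
\mR^{t,t}=\begin{pmatrix}\mI\\-\mH_t\end{pmatrix}.
\]
In the additive model we always take the $\Lambda_t$ deterministic.

\begin{corollary}\label{cor:add}
The additive model satisfies (A1)--(A3), and $\mJ(\mX_k)=\Ex[\mR_k^T\mSi_k^{-1}\mR_k]$. If (A4) holds, then parts 1 and 2 of Theorem \ref{thm:main} hold with $\mG_k$ replaced by $\mR_k$, with $\ve_t$ and $\mK_k$ replaced by $0$, and with $b=dl+1$. In particular, $\mD_k$ depends on the functions $f_t,h_t$ only through the first two joint moments of $(\mF_{t-1},\mH_t)$, $k+1-dl\le t\le k+1$.
\end{corollary}
The proof is in Section \ref{pf:add}.

Noise that enters only linear equations can be handled without approximation and without (A4).

\begin{corollary}\label{cor:lin}
In the additive model, divide the $r+n$ noise components into two groups, either of which may be empty. Suppose that $\mSi_k$ is the direct sum of the corresponding matrices $\mSi_k'$ and $\mSi_k''$, and let $\mR_k'$ and $\mR_k''$ be the corresponding rows of $\mR_k$. Assume that $\mR_k'$ is deterministic, and assume (A4) for $\mSi_k''$ only. Form $\mM_k''$ from $\mSi_k''$ by (\ref{eq:M}), and let
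\begin{equation}\label{eq:border}
\mA_k=\begin{pmatrix}\Ex[\mR_k''^T\mM_k''\mR_k'']&\mR_k'^T\\ \mR_k'&-\mSi_k'\end{pmatrix},
\end{equation}
with rows and columns regrouped into one block per time, the state coming first in each block. Run (\ref{eq:rec1})--(\ref{eq:rec2}) with $b=\max\{dl+1,l\}$, with $\mE_0=\hat\mJ_0=\mA_0$, and with $\mD_k$ the corner of $\mA_{k+1}-\mA_k\oplus0$.

Then the upper left $r\times r$ block of $\hat\mJ_k^{-1}$ lies between $\Gamma_d^{-1}\mJ_k^{-1}$ and $\mJ_k^{-1}$. If the second group is empty or white, one may take $\kappa=1$, and this block equals $\mJ_k^{-1}$.
\end{corollary}
The proof is in Section \ref{pf:lin}. The exact case includes linear systems, and linear dynamics with independent white measurement noise. These are the two structures used in the examples of \cite{WS}, and they can also be treated by state augmentation \cite{BLK,TMN}.

We now turn to optimality. Let $\mathcal G(l,\kappa)$ be the class of additive models of order $l$ in which $\{\vu_t\}$ is Gaussian and (A4) holds. A \emph{window} is a set of at most $m+1$ consecutive times. The \emph{local data of order $m$} of a system consist of:
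\begin{itemize}
\item[(L1)] the law of the whole sequence $\{\vu_t\}$, and the matrices $\Lambda_t$;
\item[(L2)] for each window $W$, the joint law of the Jacobians $(\mF_{t-1},\mH_t)_{t\in W}$;
\item[(L3)] for each window $W$ and each marginal or conditional density $p$ formed from the variables $(\vx_{t-1},\vx_t,\vz_t)_{t\in W}$, the expected Hessian of $-\ln p$ in the states, whenever it exists.
\end{itemize}
An \emph{$m$-local rule} is any map from these data to a sequence of $r\times r$ matrices. It need not be recursive, and it may use all windows at once. The recursion of \cite{WS} is built from (L3), so it is $m$-local for $m\ge\max\{l_1,\dots,l_4\}$. The recursion of Corollary \ref{cor:add} with $d=\lfloor m/l\rfloor$ is $m$-local as well.

\begin{theorem}\label{thm:opt}
Let $l\ge1$, $m\ge0$, $\kappa>1$, $d=\lfloor m/l\rfloor$ and $1\le\gamma<\Gamma_d$. There are two systems $\mathcal S^+,\mathcal S^-\in\mathcal G(l,\kappa)$ with $r=n=2$ and the same local data of order $m$, a time $k$, and an estimator for $\mathcal S^+$, such that
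\begin{equation}\label{eq:opt}
\gamma\,[\mP_k(\mathcal S^+)]_{11}<[\mJ_k^{-1}(\mathcal S^-)]_{11}.
\end{equation}
Consequently, no $m$-local rule is, throughout $\mathcal G(l,\kappa)$, both a lower bound on the mean-square error matrix and at least $\gamma^{-1}\mJ_k^{-1}$. The factor $\Gamma_d$ achieved in Corollary \ref{cor:add} is therefore the smallest possible.
\end{theorem}
The proof is in Section \ref{pf:opt}.

\begin{remark}
Since $\Gamma_d>1$, no local rule gives the exact PCRB on all of $\mathcal G(l,\kappa)$. Since $\Gamma_d\to\infty$ as $\kappa\to\infty$, no local rule guarantees a finite factor if the bound on $\kappa$ is removed.
\end{remark}

Our last result explains why we use a noise model and not only the finite correlation assumed in \cite{WS}.

\begin{proposition}\label{prop:no}
Let $m\ge1$ and $0<\delta<1$, and consider the scalar system $x_{t+1}=w_t$, $z_t=x_t+v_t$. There is a noise sequence with the following properties.
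\begin{enumerate}
\item For every $t$, the families $(\vu_s)_{s<t}$ and $(\vu_s)_{s>t}$ are independent.
\item Any $m+1$ consecutive vectors $\vu_t$ are independent with law $\mathcal N(0,2\mI)$.
\item The PCRB and the MMSE equal $\delta$ at every time $k>m$.
\end{enumerate}
If instead all the $\vu_t$ are independent with law $\mathcal N(0,2\mI)$, the PCRB and the MMSE equal $1$.
\end{proposition}
The proof is in Section \ref{pf:no}.

\section{Numerical Examples}\label{sec:ex}
All numbers in this section come from closed formulas.

\subsection{Example 1}
This example shows that the truncation used in \cite{WS} need not give a lower bound. Let $0<\rho<1$ and
\[
x_{t+1}=x_t+w_t,\qquad z_t=x_t+v_t,\qquad v_t=\eps_t-\rho\eps_{t-1},\qquad v_0=\eps_0,
\]
where $x_0,\eps_t\sim\mathcal N(0,1)$ and $w_t\sim\mathcal N(0,\delta)$ are independent. The recursion of \cite[Corollary 3.5]{WS}, started from the exact $J_1$, reads
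\[
\tilde J_{k+1}=(\delta+\tilde J_k^{-1})^{-1}+C_k,\qquad
C_k=\Ex\big[-\partial^2_{x_{k+1}}\ln p(z_{k+1}|x_{k+1},z_k)\big].
\]
For $k\ge1$ we have $\Ex[z_k|x_{k+1}]=\mu x_{k+1}$ with $0<\mu<1$. The residual $z_k-\mu x_{k+1}$ has variance $\nu\ge1+\rho^2$, and its covariance with $v_{k+1}$ is $-\rho$. Hence
\[
C_k=\frac{(1+\rho\mu/\nu)^2}{1+\rho^2-\rho^2/\nu}\le\frac94,\qquad\text{so}\qquad
\tilde J_k\le J_1+\frac94(k-1).
\]
The model is linear and Gaussian, so $J_k^{-1}$ is the MMSE. Whitening the measurement noise gives
\[
\lim_{\delta\to0}J_k=1+\sum_{t=0}^k\Big(\frac{1-\rho^{t+1}}{1-\rho}\Big)^2 .
\]
For $\rho=0.9$, $k=100$ and small $\delta$, we get $J_k>8720$ and $\tilde J_k<229$. Thus $\tilde J_k^{-1}$ is more than $38$ times the error of the Kalman filter. Letting $\delta\to0$ and then $k\to\infty$, the lower limit of the ratio is at least $4/(9(1-\rho)^2)$, which is unbounded as $\rho\to1$. Corollary \ref{cor:lin} returns the exact value for this system.

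\subsection{Example 2}
Consider the additive model with arbitrary nonlinear $f_t$ and $h_t$. Let $\vx_0$, $\{\vw_t\}$ and $\{\vv_t\}$ be independent and Gaussian. Let each of the two noises be a stationary first-order moving average with scalar coefficient $\rho\in(0,1)$ and any nonsingular innovation covariance. Its spectral density lies between $(1-\rho)^2$ and $(1+\rho)^2$ times that covariance. So (A4) holds with $\kappa=(1+\rho)^2/(1-\rho)^2$, and the rate $\rho$ of Section \ref{sec:main} is the moving-average coefficient itself. The guaranteed factors $\Gamma_d$, rounded up, are as follows. The coefficient $0.2$ is the one used in \cite[Example 1]{WS}.
\begin{center}
\begin{tabular}{c|ccccc}
 & $d=0$ & $d=1$ & $d=2$ & $d=4$ & $d=8$\\ \hline
$\rho=0.2$ & 2.25 & 1.1737 & 1.0326 & 1.0013 & 1.0001\\
$\rho=0.5$ & 9 & 2.7778 & 1.6531 & 1.1332 & 1.0079
\end{tabular}
\end{center}
The entries do not depend on the number of sensors. In sensor selection, the PCRB of every candidate configuration is therefore enclosed between $\hat\mJ_k^{-1}$ and $\Gamma_d\hat\mJ_k^{-1}$ with the same $\Gamma_d$.

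The table also applies to the nonlinear noise $\vu_t=\eps_t+\psi(\eps_{t-1})$. Here $\psi$ is $C^1$ and $\rho$-Lipschitz, and all components of the $\eps_t$ are independent with one Student $t$ law. Then $\cI_t$ is a fixed multiple of $\mI$ and $\|\mTh_k-\mI\|\le\rho$, so (A4) holds with the same $\kappa$. Theorem \ref{thm:main} covers every system driven by this noise that satisfies (A1) and (A3).

\section{Conclusions}\label{sec:con}
Under (A1)--(A4), the PCRB of a nonlinear system with correlated noises can be enclosed by a finite-memory recursion. The relative error is uniform in time and decays geometrically in the memory. For additive Gaussian noises, its worst-case value is the smallest that any local rule can achieve. We do not claim that the longer window of the general theorem is minimal. Degenerate noises, and non-Gaussian noises with more hidden sources than components, are in general outside our assumptions, and the corresponding question for them is left open.

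\section{Appendix}
\begin{lemma}[cf.\ \cite{DMS}]\label{lem:cheb}
Under (A4), $\mM_k$ is symmetric and
\[
\mSi_k^{-1}\le\mM_k\le\Gamma_d\mSi_k^{-1}.
\]
Block $(i,j)$ of $\mM_{k+1}-\mM_k\oplus0$ is zero unless $i,j\in[k+1-dl,k+1]$. It depends only on the blocks of $\mSi_{k+1}$ and $\mLa_{k+1}$ with indices in this interval.
\end{lemma}
\begin{proof}
The case $\kappa=1$ is immediate, so let $\kappa>1$. Since $\tau(0)=(\rho+\rho^{-1})/2$, we have
\[
T:=T_{d+1}(\tau(0))=\tfrac12(\rho^{d+1}+\rho^{-d-1}).
\]
For $\lambda\in[1,\kappa]$ we have $|\tau(\lambda)|\le1$, hence $|T_{d+1}(\tau(\lambda))|\le1$, and so
\[
1\le\lambda Q_d(\lambda)\le\frac{T+1}{T-1}=\Gamma_d .
\]
The matrix $\bar\mSi=\mLa_k^{-1/2}\mSi_k\mLa_k^{-1/2}$ has its spectrum in $[1,\kappa]$, and $\mM_k=\mLa_k^{-1/2}Q_d(\bar\mSi)\mLa_k^{-1/2}$. This proves the first claim.

Since $\mTh_{k+1}$ is lower triangular with bandwidth $l$, the matrix $\mSi_{k+1}$ has bandwidth $l$ and has $\mSi_k$ as its leading submatrix. For $0\le e\le d$, block $(i,j)$ of $(\mLa_k^{-1}\mSi_k)^e\mLa_k^{-1}$ is a sum of products over paths $i=i_0,\dots,i_e=j$ in $\{0,\dots,k\}$ with steps of length at most $l$. Passing from $k$ to $k+1$ adds exactly the paths that visit $k+1$. Such paths stay in $[k+1-dl,k+1]$.
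\end{proof}

\begin{lemma}[cf.\ \cite{TMN,WS}]\label{lem:elim}
Let $b\ge1$, and let $\mA_k$, $k\ge0$, be symmetric block matrices indexed by $0,\dots,k$ whose leading principal block submatrices are all invertible. Suppose that $\mA_{k+1}-\mA_k\oplus0$ vanishes outside its lower right corner $\mD_k$ of $\min\{k+2,b+1\}$ block rows and columns. Then the recursion of Theorem \ref{thm:main}, started from $\mE_0=\hat\mJ_0=\mA_0$, is well defined, and $\hat\mJ_k^{-1}$ is the last diagonal block of $\mA_k^{-1}$.
\end{lemma}
\begin{proof}
We show by induction that $\mE_k$ is the Schur complement obtained from $\mA_k$ by eliminating the indices $0,\dots,k-b$ (none if $k<b$). This holds for $k=0$.

The rows of $\mA_{k+1}$ with these indices are those of $\mA_k$ followed by a zero block. Eliminating them from $\mA_{k+1}$ therefore subtracts the same matrix as in $\mA_k$, and leaves the last block row and column unchanged. The result is $\mE_k\oplus0+\mD_k=\mS_k$.

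Schur complements may be taken in stages \cite{HJ}. If $k+1\ge b$, eliminating the first block of $\mS_k$ gives the claim for $\mE_{k+1}$, and otherwise there is nothing to eliminate. Eliminating all blocks of $\mS_k$ but the last gives (\ref{eq:rec1}), which is thus the inverse of the last diagonal block of $\mA_{k+1}^{-1}$. Each matrix inverted along the way has a determinant equal to a ratio of leading block minors of $\mA_{k+1}$, so it is invertible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\emph{The representation.} Let $\mC_k$ have block rows $\mC^t=\partial\vc_t/\partial\mX_k$. Differentiating (\ref{eq:c}) gives $\mTh_k\mC_k=\mU_k$. Hence $\mB_k+\mC_k=\mTh_k^{-1}\mG_k$, and
\[
\dot\ell_t=\val_t+\vs_t^T\mC^t=\ve_t+\vs_t^T\mV_t,\qquad \mV_t:=\mB^t+\mC^t=(\mTh_k^{-1}\mG_k)^t .
\]
The matrices $\mB^t$ and $\mC^t$ are $\cF_{t-1}$-measurable. By (A3), the $\dot\ell_t$ are therefore square integrable martingale differences, and $\mJ(\mX_k)=\sum_{t\le k}\Ex[\dot\ell_t^T\dot\ell_t]$. The definition of $\mB^t$ gives $\Ex[\vs_t\ve_t|\cF_{t-1}]=0$, so
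\[
\Ex[\dot\ell_t^T\dot\ell_t|\cF_{t-1}]=\Ex[\ve_t^T\ve_t|\cF_{t-1}]+\mV_t^T\cI_t\mV_t .
\]
Both terms on the right are positive semidefinite, so both are integrable. Finally,
\[
\sum_{t\le k}\mV_t^T\cI_t\mV_t=\mG_k^T\mTh_k^{-T}\diag(\cI_0,\dots,\cI_k)\mTh_k^{-1}\mG_k=\mG_k^T\mSi_k^{-1}\mG_k .
\]
This proves (\ref{eq:rep}).

\emph{The two-sided estimate.} Put $\mA_k=\Ex[\mG_k^T\mM_k\mG_k]+\mK_k$. Lemma \ref{lem:cheb} holds almost surely, and $\mK_k\ge0$. So (\ref{eq:rep}) shows that $\mA_k$ is finite and
\begin{equation}\label{eq:sand}
0<\mJ(\mX_k)\le\mA_k\le\Gamma_d\,\mJ(\mX_k).
\end{equation}

\emph{Locality.} The rows $\val_t$, $\mB^t$ and $\ve_t$ are supported on the block columns $t-1,t$. The row $\mU^t$ is supported on $t-l-1,\dots,t-1$. Hence $\mG^t$ is supported on $t-l-1,\dots,t$, and its nonzero blocks do not depend on $k$. It follows that $\mA_{k+1}-\mA_k\oplus0$ is the matrix (\ref{eq:D}).

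By Lemma \ref{lem:cheb}, only the rows $\mG^t$ with $t\ge k+1-dl$ contribute to (\ref{eq:D}). They are supported on columns with index at least $k-dl-l=k+1-b$, and so is $\ve_{k+1}$. Moreover, $\cI_t$ is a function of $\vc_t$, and $\mB^t$ is a function of $(\vx_{t-1},\vc_t)$. The rows $\mTh^t$ and $\mU^t$ involve only variables at times $t-l-1,\dots,t-1$. Together with the last claim of Lemma \ref{lem:cheb}, this proves part 1.

\emph{The recursion.} By (\ref{eq:sand}), $\mA_k$ is positive definite, so Lemma \ref{lem:elim} applies. Inverting (\ref{eq:sand}) gives
\[
\Gamma_d^{-1}\mJ(\mX_k)^{-1}\le\mA_k^{-1}\le\mJ(\mX_k)^{-1}.
\]
Taking the last diagonal blocks and using (\ref{eq:vt}) gives (\ref{eq:main}).\qed

\subsection{Proof of Corollary \ref{cor:add}}\label{pf:add}
Conditions (A1) and (A2) are clear. Here $\mTh^{t,t-j}=\mPh_{t,j}$ and $\mU_k=(\mTh_k-\mI)\mR_k$, and $-\vs_t$ is the gradient of the log-density of $\eps_t$, evaluated at $\eps_t$. Therefore
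\begin{equation}\label{eq:addscore}
\val_t=-\vs_t^T\mR^t,\qquad \dot\ell_t=-\vs_t^T(\mTh_k^{-1}\mR_k)^t .
\end{equation}
Let $\vs_t^\eta$ and $\vs_t^\zeta$ be the corresponding negative scores of $\eta_t$ and $\zeta_t$. They have mean zero, and their covariances $\cI_t^\eta$ and $\cI_t^\zeta$ are finite and positive definite. With $\mT=\left(\begin{smallmatrix}\mI&0\\ \mL_t&\mI\end{smallmatrix}\right)$ we have
\[
\vs_t=\mT^{-T}(\vs_t^\eta,\vs_t^\zeta),\qquad \cI_t=\mT^{-T}\diag(\cI_t^\eta,\cI_t^\zeta)\mT^{-1}.
\]

Let $\mV$ be either $\mR^t$ or $(\mTh_k^{-1}\mR_k)^t$. It is square integrable. Split $\mT^{-1}\mV$ into its first $r$ rows $\mV_1$ and its last $n$ rows $\mV_2$. Then $\mV_1$ is $\cF_{t-1}$-measurable. The matrix $\mV_2$ is measurable with respect to $(\cF_{t-1},\eta_t)$, because $\vx_t$ is. We have
\[
\vs_t^T\mV=(\vs_t^\eta)^T\mV_1+(\vs_t^\zeta)^T\mV_2 .
\]
Integrating first over $\zeta_t$ and then over $\eta_t$ gives $\Ex[\vs_t^T\mV|\cF_{t-1}]=0$ and
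\[
\Ex[\mV^T\vs_t\vs_t^T\mV]=\Ex[\mV_1^T\cI_t^\eta\mV_1+\mV_2^T\cI_t^\zeta\mV_2]=\Ex[\mV^T\cI_t\mV].
\]
By (\ref{eq:addscore}), this proves (A3). Summing over $t$ gives $\mJ(\mX_k)=\Ex[\mR_k^T\mSi_k^{-1}\mR_k]$.

The last three steps of Section \ref{pf:main} now apply to $\mA_k=\Ex[\mR_k^T\mM_k\mR_k]$. The rows $\mR^t$ with $t\ge k+1-dl$ are supported on columns with index at least $k-dl$, so $b=dl+1$ suffices. The last assertion holds because $\mM_k$ is deterministic.\qed

\subsection{Proof of Corollary \ref{cor:lin}}\label{pf:lin}
Put $\mW_k=\Ex[\mR_k''^T\mM_k''\mR_k'']$. Corollary \ref{cor:add} and Lemma \ref{lem:cheb}, applied to $\mSi_k''$, give
\begin{equation}\label{eq:sand2}
\mJ(\mX_k)\le\mW_k+\mR_k'^T\mSi_k'^{-1}\mR_k'\le\Gamma_d\,\mJ(\mX_k).
\end{equation}
The inverse of the middle matrix is the state part of the inverse of (\ref{eq:border}). It remains to check the hypotheses of Lemma \ref{lem:elim}.

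The increment of $\mW_k$ involves times at least $k-dl$. The new row of $\mR_{k+1}'$ involves the times $k$ and $k+1$, and the new row of $\mSi_{k+1}'$ involves times at least $k+1-l$. So the support condition holds with $b=\max\{dl+1,l\}$.

Consider the leading submatrix of $\mA_k$ for the times $0,\dots,j$. Eliminating the invertible matrix $-\mSi_j'$ leaves $\mW_{k|j}+\mR_j'^T\mSi_j'^{-1}\mR_j'$, where $\mW_{k|j}$ is the leading part of $\mW_k$. Both terms are positive semidefinite, and $\mM_k''>0$. So a null vector $\va$ of the sum satisfies $\mR_j'\va=0$ and $\mR_j''\va=0$ almost surely. The rows of $\mR_j$ belonging to $\vx_0,\vw_0,\dots,\vw_{j-1}$ form a unit lower triangular matrix, whence $\va=0$. The leading submatrix is thus invertible, and Lemma \ref{lem:elim} with (\ref{eq:sand2}) gives the result.\qed

\subsection{Proof of Theorem \ref{thm:opt}}\label{pf:opt}
\emph{The two systems.} Let $L=(d+1)l$, so that $L\ge m+1$. Put $a_t^\pm=(\pm1)^{t/L}$ if $L$ divides $t$, and $a_t^\pm=0$ otherwise. The system $\mathcal S^\pm$ has state $(\theta_t,\xi_t)$ and equations
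\begin{align*}
\theta_{t+1}&=\theta_t+w_t, & z_t&=a_t^\pm\,\theta_t\tanh\xi_t+v_t,\\
\xi_{t+1}&=\xi_t+w_t', & z_t'&=\xi_t+v_t',
\end{align*}
where $v_t=\eps_t-\rho\eps_{t-l}$. The variables $\theta_0,\eps_t,w_t',v_t'\sim\mathcal N(0,1)$, $w_t\sim\mathcal N(0,\delta)$ and $\xi_0\sim\mathcal N(0,\sigma^2)$ are independent. We shall choose $k$, then $\delta>0$, then $\sigma$.

The covariance of $(v_0,\dots,v_k)$ is $\mV=(\mI-\rho\mT)(\mI-\rho\mT)^T$, where $\mT$ now denotes the delay by $l$ steps. Since $\|\mT\|\le1$, we have $(1-\rho)^2\mI\le\mV\le(1+\rho)^2\mI$. The other noises are white, and $(1+\rho)^2/(1-\rho)^2=\kappa$. Hence $\mathcal S^\pm\in\mathcal G(l,\kappa)$, with the same data (L1).

\emph{The local data agree.} A window contains at most one multiple $t$ of $L$. If it contains none, or if $a_t^+=a_t^-$, the two systems coincide on it. Otherwise the only random Jacobian row in the window is
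\[
a_t^\pm\big(\tanh\xi_t,\ \theta_t/\cosh^2\xi_t\big).
\]
This is an odd function of the centered Gaussian vector $(\theta_t,\xi_t)$, so its law does not depend on the sign. Thus (L2) agrees. The process $\{v_s\}$ is symmetric and independent of the states and of $\{v_s'\}$. So changing the sign of all $z_s$ in the window carries the window law of $\mathcal S^+$ to that of $\mathcal S^-$. This change fixes the states and preserves Lebesgue measure. Thus (L3) agrees.

\emph{A linear reference model.} Let $e^\pm(k,\delta)$ be the MMSE for estimating $\theta_k$ from the observations $a_t^\pm\theta_t+v_t$, $0\le t\le k$. It is a Gaussian conditional variance, and it is continuous in $\delta\ge0$ because $\mV>0$. With $\va^\pm=(a_0^\pm,\dots,a_k^\pm)$,
\[
\frac1{e^\pm(k,0)}=1+(\va^\pm)^T\mV^{-1}\va^\pm=1+\sum_{t=0}^k(y_t^\pm)^2,\qquad y_t^\pm=\rho y_{t-l}^\pm+a_t^\pm .
\]
Let $\beta=\rho^{d+1}$. Then $y_t^\pm=0$ unless $l$ divides $t$, and
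\[
y_{jL+il}^\pm=\rho^i(\pm1)^j\sum_{h=0}^j(\pm\beta)^h,\qquad 0\le i\le d .
\]
As $N\to\infty$, it follows that
\[
\frac1{N\,e^\pm(NL-1,0)}\longrightarrow\frac{\sum_{i=0}^d\rho^{2i}}{(1\mp\beta)^2},\qquad
\frac{e^-(NL-1,0)}{e^+(NL-1,0)}\longrightarrow\Big(\frac{1+\beta}{1-\beta}\Big)^2=\Gamma_d .
\]
We can therefore fix $k$, and then $\delta>0$, such that $e^\pm:=e^\pm(k,\delta)$ satisfy
\begin{equation}\label{eq:gap}
\gamma e^+<e^- .
\end{equation}

\emph{An estimator for $\mathcal S^+$.} Let $\chi$ be the sign of $z_0'$. As $\sigma\to\infty$, $\chi\tanh\xi_t\to1$ in probability for each $t\le k$. Write
\[
\chi z_t=(a_t^+\theta_t+\chi v_t)+a_t^+\theta_t(\chi\tanh\xi_t-1).
\]
The last term tends to $0$ in $L^2$. Since $\chi$ is independent of $(\theta_t,v_t)_{t\le k}$, the family $(\theta_t,\chi v_t)_{t\le k}$ has the same law as $(\theta_t,v_t)_{t\le k}$. Apply the optimal estimator of the reference model, which is linear and does not depend on $\sigma$, to $(\chi z_t)_{t\le k}$, and estimate $\xi_k$ by $z_k'$. Then
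\begin{equation}\label{eq:up}
\lim_{\sigma\to\infty}[\mP_k(\mathcal S^+)]_{11}=e^+ .
\end{equation}

\emph{The PCRB of $\mathcal S^-$.} Let $\Pi$ be the inverse covariance of $(\theta_0,\dots,\theta_k)$. By Corollary \ref{cor:add}, the principal submatrix $\mJ_\theta$ of $\mJ(\mX_k)$ belonging to these variables has entries
\[
[\mJ_\theta]_{st}=\Pi_{st}+a_s^-a_t^-\,[\mV^{-1}]_{st}\,\Ex[\tanh\xi_s\tanh\xi_t].
\]
As $\sigma\to\infty$ the expectations tend to $1$, so $\mJ_\theta$ tends to the inverse posterior covariance of the reference model. For a positive definite matrix, a principal submatrix of the inverse dominates the inverse of the corresponding principal submatrix. Hence
\begin{equation}\label{eq:low}
\liminf_{\sigma\to\infty}[\mJ_k^{-1}(\mathcal S^-)]_{11}\ge\lim_{\sigma\to\infty}[\mJ_\theta^{-1}]_{kk}=e^- .
\end{equation}
For large $\sigma$, (\ref{eq:gap})--(\ref{eq:low}) give (\ref{eq:opt}).

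Finally, an $m$-local rule returns the same matrix at time $k$ for both systems. If this matrix is a lower bound for $\mathcal S^+$, its $(1,1)$ entry is at most $[\mP_k(\mathcal S^+)]_{11}$. By (\ref{eq:opt}), it is then smaller than $\gamma^{-1}[\mJ_k^{-1}(\mathcal S^-)]_{11}$.\qed

\subsection{Proof of Proposition \ref{prop:no}}\label{pf:no}
We use the classical device of masking by sums modulo one. Let $z_t\sim\mathcal N(0,4)$ and $\eta_t\sim\mathcal N(0,1)$, $t\ge0$, be independent, and let $\Psi$ be the standard normal distribution function. Sort the binary digits of $\Psi(z_t/2)$ by their position modulo $m+1$. This yields independent uniform variables $U_t^1,\dots,U_t^{m+1}$ on $[0,1]$ that are functions of $z_t$. Put $e_t=\eta_t$ for $t\le m$, and for $t>m$ put
\[
\zeta_t=\Psi^{-1}\Big(\sum_{j=1}^{m+1}U_{t-j}^j \bmod 1\Big),\qquad e_t=\sqrt{1-\delta}\,\zeta_t+\sqrt\delta\,\eta_t .
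\]
Define $x_t=z_t/2+e_t$, so that $\vu_t=(x_t,v_t)=(z_t/2+e_t,\ z_t/2-e_t)$. Note that $U_s^j$ enters no $\zeta_t$ other than $\zeta_{s+j}$.

For property 1, fix $t$. Each $\zeta_s$ with $\max\{t,m\}<s\le t+m+1$ contains its own uniform summand $U_t^{s-t}$. These $\zeta_s$ are therefore independent standard normal variables, jointly independent of $(z_s)_{s\ne t}$ and $(\eta_s)_{s\ge0}$. The family $(\vu_s)_{s>t}$ is a function of them and of $(z_s,\eta_s)_{s>t}$. The family $(\vu_s)_{s<t}$ is a function of $(z_s,\eta_s)_{s<t}$. So the two families are independent.

For property 2, take $m+1$ consecutive times. Each $\zeta_s$ in this window contains its own uniform summand $U_{s-m-1}^{m+1}$, whose time index lies before the window. These $\zeta_s$ are therefore independent standard normal variables, independent of the $z_s$ and $\eta_s$ in the window. Hence the $z_s\sim\mathcal N(0,4)$ and $e_s\sim\mathcal N(0,1)$ in the window are all independent, and the $\vu_s$ are independent with law $\mathcal N(0,2\mI)$.

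For property 3, note that given $\mZ_k$ the states $x_0,\dots,x_k$ are independent Gaussian variables, with variance $1$ for $t\le m$ and $\delta$ for $t>m$. Thus $p_k$ is smooth in $\mX_k$, the matrix $\mJ(\mX_k)$ is diagonal, and the PCRB and the MMSE equal $\delta$ for $k>m$. For independent noises the same argument applies with $e_t=\eta_t$ for all $t$, and gives the value $1$.\qed

\begin{thebibliography}{99}
\bibitem{BLK} Y.~Bar-Shalom, X.~R. Li, and T.~Kirubarajan, {\em Estimation with Applications to Tracking and Navigation}. New York: Wiley, 2001.

\bibitem{VT} H.~L. Van Trees, {\em Detection, Estimation, and Modulation Theory, Part I}. New York: Wiley, 1968.

\bibitem{BZ} B.~Z. Bobrovsky and M.~Zakai, ``A lower bound on the estimation error for Markov processes,'' {\em IEEE Transactions on Automatic Control}, vol.~20, pp.~785--788, 1975.

\bibitem{TMN} P.~Tichavsk\'y, C.~H. Muravchik, and A.~Nehorai, ``Posterior Cram\'er-Rao bounds for discrete-time nonlinear filtering,'' {\em IEEE Transactions on Signal Processing}, vol.~46, pp.~1386--1396, 1998.

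\bibitem{FSG} C.~Fritsche, S.~Saha, and F.~Gustafsson, ``Bayesian Cram\'er-Rao bound for nonlinear filtering with dependent noise processes,'' in {\em Proceedings of the 16th International Conference on Information Fusion}, 2013.

\bibitem{LDH21} X.~Li, Z.~Duan, and U.~D. Hanebeck, ``Recursive joint Cram\'er-Rao lower bound for parametric systems with two-adjacent-states dependent measurements,'' {\em IET Signal Processing}, 2021.

\bibitem{WSZ} Z.~Wang, X.~Shen, and Y.~Zhu, ``Posterior Cram\'er-Rao bounds for nonlinear dynamic system with colored noises,'' {\em Journal of Systems Science and Complexity}, vol.~32, 2019.

\bibitem{LDH22} X.~Li, Z.~Duan, and U.~D. Hanebeck, ``Recursive joint Cram\'er-Rao lower bound for nonlinear parametric systems with colored noise,'' in {\em Proceedings of the 25th International Conference on Information Fusion}, 2022.

\bibitem{RKC} E.~Roda-Salichs, J.~Ko{\l}ody\'nski, and J.~Calsamiglia, ``Ultimate limits for tracking stochastic signals with noisy quantum probes,'' arXiv:2612.37266, 2026.

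\bibitem{WS} Z.~Wang and X.~Shen, ``Posterior Cram\'er-Rao bounds for discrete-time nonlinear filtering with finitely correlated noise,'' arXiv:1411.2381, 2014.

\bibitem{DMS} S.~Demko, W.~F. Moss, and P.~W. Smith, ``Decay rates for inverses of band matrices,'' {\em Mathematics of Computation}, vol.~43, pp.~491--499, 1984.

\bibitem{HF} A.~O. Hero and J.~A. Fessler, ``A recursive algorithm for computing Cramer-Rao-type bounds on estimator covariance,'' {\em IEEE Transactions on Information Theory}, vol.~40, pp.~1205--1210, 1994.

\bibitem{LGJ} S.~Langel, O.~Garc\'ia Crespillo, and M.~Joerger, ``A new approach for modeling correlated Gaussian errors using frequency domain overbounding,'' in {\em Proceedings of the IEEE/ION Position, Location and Navigation Symposium}, pp.~868--876, 2020.

\bibitem{Cox} D.~R. Cox, ``Statistical analysis of time series: Some recent developments,'' {\em Scandinavian Journal of Statistics}, vol.~8, pp.~93--115, 1981.

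\bibitem{HJ} R.~A. Horn and C.~R. Johnson, {\em Matrix Analysis}, 2nd ed. Cambridge University Press, 2012.
\end{thebibliography}
\end{document}
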